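\documentclass[conference, 10pt]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kd}{\kappa_{\mathrm{d}}}
\newcommand{\kr}{\kappa^*_{\mathrm{r}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The AWGN Multi-Way Relay Channel with Correlated Sources: Optimal Rates for Three or More Users at Equal Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the additive white Gaussian noise (AWGN) multi-way relay channel, $L$ users exchange their data through a full-duplex relay. We ask how many channel uses are needed per tuple of correlated discrete memoryless sources. For $L\geq 3$, we give the exact answer whenever no downlink has a higher signal-to-noise ratio (SNR) than the weakest uplink. This covers the standard equal-power channel at every SNR, with no condition on the joint distribution of the sources. For independent messages it yields the entire capacity region of these channels, extending the known equal-rate capacity. The users need no feedback when $L\geq 4$. For arbitrary SNRs and any $L\geq 2$, we show that the same answer holds if the uplink meets the multiple-access constraints, other than the one on the sum rate, with 7.4~dB to spare. This margin depends on neither $L$ nor the sources.
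\end{abstract}

\section{Introduction}

This paper studies the AWGN multi-way relay channel (MWRC) with correlated sources. Each of $L$ users observes one source and wants all the others. The users cannot hear each other. Their signals add up at a relay, which answers over a broadcast channel. Our goal is the smallest number of channel uses per source tuple that permits reliable exchange.

Wyner et al.~\cite{wyner} introduced the source coding version of the problem, and Timo et al.~\cite{timo} solved it for noisy but orthogonal uplinks. For an uplink that adds over a finite field, Ong, Timo, and Johnson~\cite{otj} found the optimal rate when the sources have almost balanced conditional mutual information (ABCMI). Further classes of sources are treated in~\cite{three,balanced}, where the finite field model is motivated as a step towards the AWGN channel. Less is known about the AWGN channel itself. For independent messages of equal rate, G\"und\"uz et al.~\cite{gunduz} approximated the capacity, and Ong, Kellett, and Johnson~\cite{okj} found it exactly for $L\geq3$ and equal powers. For correlated sources, the quantizing relays of Yassaee and Aref~\cite{yassaee} come within a bounded number of bits of the cut-set bound. We know of no exact result for general sources.

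Each standard strategy loses something. A relay that decodes all the data may need a higher rate than any user does. A relay that quantizes spends part of the downlink on noise. With the usual lattice code, a relay decodes the sum of two signals of power $P$ at rate $\frac12\log(\frac12+P)$, which is below the link capacity $\frac12\log(1+P)$. The remedy in~\cite{okj} is to let the users transmit in pairs and spend the power that they save while silent. That argument relies on equal loads. With correlated sources, the load is a system of $2^L-2$ Slepian--Wolf constraints, and one user may need its entire uplink capacity.

We show that, for $L\geq 3$ and equal powers, the loss can be removed for every source distribution. The paper gives the following insights: (i) On this channel, the optimal rate has the same form as in~\cite{otj}, and the ABCMI condition is not needed. (ii) Every source is balanced in a weaker sense: after the excess of a single user is set aside, the Slepian--Wolf constraints are met by a schedule of pairs in which no user is active more than two thirds of the time. (iii) For arbitrary SNRs, a fixed uplink power margin is enough to make the downlink bound exact.

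\section{Main Results}

Logarithms are to base two unless written $\ln$. Let $C(x)\triangleq\frac12\log(1+x)$, $\log^+x\triangleq\log\max\{1,x\}$, and $\cL\triangleq\{1,\dotsc,L\}$. For a vector $r$, we write $r(\cS)\triangleq\sum_{j\in\cS}r_j$.

\subsection{The Network Model}

\subsubsection{Sources}
The random variables $W_1,\dotsc,W_L$ have finite alphabets and an arbitrary joint distribution. The tuple is drawn $m$ times independently, and user $i$ observes the $i$-th components $\mbf{W}_i$. For $\cS\subseteq\cL$, define
\begin{equation*}
h(\cS)\triangleq H(W_\cS|W_{\cL\setminus\cS}),\qquad H_i\triangleq h(\cL\setminus\{i\}).
\end{equation*}
Thus $H_i$ is the entropy that user $i$ lacks. To avoid a trivial case, we assume $H_{\max}\triangleq\max_iH_i>0$.

\subsubsection{Channel}
The relay is node $0$. One channel use is
\begin{align*}
\text{Uplink:}\quad &Y_0=X_1+X_2+\dotsb+X_L+N_0,\\
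\text{Downlinks:}\quad &Y_i=\sqrt{Q_i}\,X_0+N_i,\quad i\in\cL.
\end{align*}
The noises are real standard Gaussian variables, independent across nodes and time, and independent of the sources. Over $n$ channel uses, the input of user $j$ has energy at most $nP_j$, and that of the relay has energy at most $n$. So $P_j>0$ and $Q_i>0$ are the uplink and downlink SNRs. We set $P\triangleq\min_jP_j$ and $P_\cS\triangleq\sum_{j\in\cS}P_j$. The \emph{equal-power} channel has $P_j=Q_i=P$ for all $i$ and $j$.

\subsubsection{Block Codes}
Each input of the relay is a function of its past outputs. Each input of user $i$ is a function of $\mbf{W}_i$ and of its past outputs, so feedback is allowed, as in~\cite{otj}. A code is \emph{restricted} if each user's inputs depend only on its source. After $n$ channel uses, user $i$ estimates all sources from $\mbf{W}_i$ and its outputs. Let $P_\text{e}$ be the probability that some estimate is wrong.

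\subsubsection{Achievable Rate}
A rate $\kappa$ is \emph{achievable} if, for every $\epsilon>0$, there are codes with arbitrarily large $m$, $n/m\leq\kappa$, and $P_\text{e}<\epsilon$. We denote the infimum of the achievable rates by $\kappa^*$, and the infimum over restricted codes by $\kr$. Clearly $\kappa^*\leq\kr$.

\subsection{Statement of Main Results}

Define the \emph{downlink bound}
\begin{equation*}
\kd\triangleq\max_{i\in\cL}\frac{H(W_{\cL\setminus\{i\}}|W_i)}{\frac12\log(1+Q_i)}.
\end{equation*}

\begin{theorem}\label{thm:main}
Consider an AWGN MWRC with $L\geq3$ users and arbitrarily correlated sources. Then
\begin{equation}
\kd\leq\kappa^*\leq\max_{i\in\cL}\frac{H_i}{C(\min\{P,Q_i\})}.\label{eq:main}
\end{equation}
In particular, $\kappa^*=\kd$ if $Q_i\leq P$ for all $i$, and hence on the equal-power channel at every SNR. For $L\geq4$, the same statements hold for $\kr$.
\end{theorem}

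\begin{corollary}\label{cor:region}
Let $L\geq3$ and $Q_i\leq P$ for all $i$. The capacity region for independent messages, with or without feedback, is the set of non-negative $(R_1,\dotsc,R_L)$ such that
\begin{equation*}
\sum_{j\neq i}R_j\leq C(Q_i)\quad\text{for all }i\in\cL.
\end{equation*}
\end{corollary}

The key to Theorem~\ref{thm:main} is the following property of entropies. It plays the role of~\cite[Thm.~2]{otj}, with a schedule of pairs in place of a rate tuple.

\begin{theorem}\label{thm:schedule}
For $L\geq3$ and arbitrarily correlated sources, there exist a user $k$, a number $\lambda\in[0,1]$, and a random two-element set $\Pi\subset\cL$ such that
\begin{itemize}
\item[{[}$\mathsf{C1}${]}] $\Pr\{j\in\Pi\}\leq 2/3$ for all $j\in\cL$,
\item[{[}$\mathsf{C2}${]}] for all non-empty strict subsets $\cS\subset\cL$,
\begin{align*}
\frac{h(\cS)}{H_{\max}}&\leq\lambda\,\ind{k\in\cS\text{ or }\cS=\cL\setminus\{k\}}\\
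&\quad+(1-\lambda)\Pr\{\Pi\cap\cS\neq\varnothing\}.
\end{align*}
\end{itemize}
\end{theorem}

Our last result concerns arbitrary SNRs. For $\gamma>0$, let
\begin{equation*}
\Phi(\gamma)\triangleq\max\left\{\kd,\ \max_{\varnothing\neq\cS\subsetneq\cL}\frac{h(\cS)}{C(\gamma P_\cS)}\right\}.
\end{equation*}
Let $\rho_{jl}$ be the maximal correlation of $W_j$ and $W_l$, i.e., the largest correlation coefficient between a function of one and a function of the other (zero if either is constant). Put $\beta\triangleq1+\max_j\sum_{l\neq j}\rho_{jl}$.

\begin{theorem}\label{thm:general}
For any $L\geq2$, any SNRs, and any sources,
\begin{equation*}
\Phi(L-1)\leq\kappa^*\leq\kr\leq\Phi\left(\tfrac{1}{2e}\right)\quad\text{and}\quad\Phi(\beta)\leq\kr.
\end{equation*}
In particular, $\kappa^*=\kr=\kd$ if $h(\cS)\leq\kd\,C(P_\cS/(2e))$ for all non-empty strict subsets $\cS\subset\cL$.
\end{theorem}

The factor $2e$ is less than 7.4~dB. It applies only to the uplink, and no constraint is placed on $\cS=\cL$.

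\begin{remark}
If all downlinks have SNR $Q$, then $Q\leq P$ is also necessary for $\kappa^*=\kd$ to hold for all sources. Indeed, if $P_j<Q$ and only $W_j$ is non-constant, Lemma~\ref{lem:converse} gives $\kappa^*\geq H(W_j)/C(P_j)>\kd$. The bounds in~\eqref{eq:main} also meet on every reciprocal channel ($Q_i=P_i$, otherwise arbitrary) when the sources have equal entropies.
\end{remark}

\begin{remark}
The region in Corollary~\ref{cor:region} has the same form as its finite field counterpart. So, on these channels, the separate source-channel architecture of~\cite{otj} remains optimal for sources with ABCMI. It is not optimal in general. Let $L\geq4$ be even, let half of the users observe one fair bit, and let the other half observe an independent one. At equal power, $\kappa^*=1/C(P)$. The Slepian--Wolf rates must sum to at least $2$, so that architecture needs $\kappa\geq(2-2/L)/C(P)$.
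\end{remark}

\begin{remark}
We do not determine $\kappa^*$ in general for two users, or for a strong relay when the margin of Theorem~\ref{thm:general} is absent. For restricted codes, the latter case contains the problem of sending correlated sources over a multiple-access channel~\cite{ces}: take $W_3,\dotsc,W_L$ constant and the $Q_i$ large.
\end{remark}

\section{Definition of Uplink Profiles}

\subsection{Realizable Profiles}

The relay will decode a function of the transmitted messages. For each set of transmitters, we record how well this function detects a change in their messages.

\begin{definition}\label{def:profile}
Let $\cJ$ be a finite set of transmitters. A \emph{profile} is a non-decreasing function $f$ on the subsets of $\cJ$ with $f(\varnothing)=0$. It is \emph{realizable with powers} $(p_j)_{j\in\cJ}$ if, for every $\delta>0$ and all large $n$, there are finite message sets $\mathcal{M}_j$, codewords $\mbf{x}_j(u)\in\mathbb{R}^n$ of energy at most $np_j$, and a function $T$ on $\prod_j\mathcal{M}_j$, such that for independent uniform messages $U_j\in\mathcal{M}_j$:
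\begin{itemize}
\item[{[}$\mathsf{U1}${]}] $T(U_\cJ)$ can be decoded from $\sum_j\mbf{x}_j(U_j)+\mbf{N}_0$ with error probability at most $\delta$,
\item[{[}$\mathsf{U2}${]}] for all non-empty $\cS\subseteq\cJ$, all $u_{\cJ\setminus\cS}$, and all $\tau$,
\begin{equation*}
\Pr\{T(U_\cS,u_{\cJ\setminus\cS})=\tau\}\leq2^{-n(f(\cS)-\delta)}.
\end{equation*}
\end{itemize}
\end{definition}

Profiles can be \emph{time-shared}. Run finitely many codes in disjoint sub-blocks, with independent sub-messages, and let $T$ list their functions. The energies add, and the probabilities in $\mathsf{U2}$ multiply. Hence a convex combination of realizable profiles is realizable with the same combination of powers.

\subsection{Three Transmission Modes}

The first two modes involve two transmitters. All others are silent, which means that they have a single message and the zero codeword.

\begin{lemma}\label{lem:pair}
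For every $P>0$ and $j\neq l$, the profile
\begin{equation*}
f(\cS)=C(P)\,\ind{\cS\cap\{j,l\}\neq\varnothing}
\end{equation*}
is realizable with $(p_j,p_l)=(\frac32P,\frac32P)$ (\emph{Mode A}), and also with $(p_j,p_l)=(P,3P)$ (\emph{Mode B}).
\end{lemma}

\begin{IEEEproof}
Take both messages from one finite abelian group, and let $T$ be their sum. If either message is uniform, so is $T$. It therefore suffices to show that the relay can decode the sum at every rate below $C(P)$.

Note that $2C(P)=C(2P+P^2)$. So the rate pair $(C(P),C(P))$ lies in the Gaussian multiple-access capacity region if $P\leq1$ in Mode A, and if $P\leq2$ in Mode B. In these cases the relay decodes both messages.

Otherwise we use compute-and-forward~\cite[Thm.~1]{nazer}. That theorem states that, for codewords of energy at most $np$ and real gains $g_1,g_2$, the sum of two uniform messages over a suitable prime field can be decoded from $g_1\mbf{x}_1+g_2\mbf{x}_2+\mbf{N}_0$ at every rate below
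\begin{equation}
\frac12\log^+\frac{p}{\alpha^2+p(\alpha g_1-1)^2+p(\alpha g_2-1)^2},\label{eq:cf}
\end{equation}
for any $\alpha\in\mathbb{R}$. The transmitters apply the gains themselves.

In Mode A, take $p=\frac32P$, $g_1=g_2=1$, and $\alpha=2p/(1+2p)$. Then~\eqref{eq:cf} equals $\frac12\log(\frac12+\frac32P)$, which is at least $C(P)$ for $P\geq1$.

In Mode B, take $p=P$, $\alpha=P/(1+P)$, $g_1=1$, and $g_2=1/\alpha$. Then~\eqref{eq:cf} equals $C(P)$. The second transmitter uses power $(1+1/P)^2P$, which is below $3P$ for $P\geq2$.
\end{IEEEproof}

The calculation for Mode A follows the three-user case of~\cite{okj}. The scaling by $1/\alpha$ in Mode B is due to Philosof et al.~\cite{philosof}. The third mode is a simplified form of the scheme of Nam, Chung, and Lee~\cite{nam}, and is needed only for Theorem~\ref{thm:general}.

\begin{lemma}[Mode C]\label{lem:lattice}
For any powers $(p_j)$, the profile $f(\cS)=\max_{j\in\cS}\frac12\log^+p_j$ is realizable with those powers.
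\end{lemma}

\begin{IEEEproof}
Fix $\eta>0$. By Poltyrev's theorem~\cite{poltyrev}, there are lattices $\Lambda\subset\mathbb{R}^n$ of covolume $(2\pi e(1+\eta))^{n/2}$ for which nearest-point decoding in standard Gaussian noise has vanishing error probability.

A transmitter with $p_j\leq1$ stays silent. For every other $j$, averaging over translates gives a coset of $\Lambda$ whose number of points in the ball of radius $\sqrt{np_j}$ is at least the volume of that ball divided by the covolume. This ratio is $(p_j/(1+\eta))^{n/2}2^{-o(n)}$. Use these points as the codebook, and let $T$ be the real sum of the codewords.

The sum lies in a known coset of $\Lambda$, which gives $\mathsf{U1}$. When all other codewords are fixed, $T$ determines the codeword of the strongest member of $\cS$. This gives $\mathsf{U2}$ for small $\eta$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:schedule}}\label{sec:schedule}

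A set function $g$ is \emph{supermodular} if
\begin{equation*}
g(\cS)+g(\cS')\leq g(\cS\cup\cS')+g(\cS\cap\cS')
\end{equation*}
for all $\cS,\cS'$, and \emph{submodular} if $-g$ is supermodular. Since $h(\cS)=H(W_\cL)-H(W_{\cL\setminus\cS})$, the function $h$ is supermodular and non-decreasing, with $h(\varnothing)=0$. In this section only, we rescale $h$ so that $H_{\max}=1$. Then $h(\cS)\leq1$ for all strict subsets $\cS$.

\subsection{A Balanced Rate Tuple}

\begin{lemma}\label{lem:balanced}
Let $g$ be supermodular on the subsets of a non-empty finite set $\cE$, with $g(\varnothing)=0$, $g(\{j\})\geq0$ for all $j$, and $g(\cE)\leq\mu$.
\begin{itemize}
\item[(i)] There is a non-negative vector $r$ with $r(\cE)=\mu$ and $r(\cS)\geq g(\cS)$ for all $\cS\subseteq\cE$.
\item[(ii)] If $|\cE|\geq2$ and $g(\{j\})\leq\mu/2$ for all $j$, then $r$ can be chosen with $r_j\leq\mu/2$ for all $j$.
\end{itemize}
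\end{lemma}

\begin{IEEEproof}
(i) Add the elements of $\cE$ one at a time, and let $r_j$ be the increase in $g$ when $j$ is added. Then $r(\cE)=g(\cE)$, and supermodularity gives $r(\cS)\geq g(\cS)$. In particular, $r\geq0$. Finally, add $\mu-g(\cE)$ to any coordinate.

(ii) The vectors in (i) form a compact set. Choose one that minimizes $\sum_jr_j^2$, and call $\cS$ \emph{tight} if $r(\cS)=g(\cS)$. If $\cS$ and $\cS'$ are tight, so is their intersection, because
\begin{align*}
r(\cS\cap\cS')&=g(\cS)+g(\cS')-r(\cS\cup\cS')\\
&\leq g(\cS)+g(\cS')-g(\cS\cup\cS')\leq g(\cS\cap\cS').
\end{align*}
Suppose that $r_j>\mu/2$. Then $r_l<r_j$ for every $l\neq j$, and moving a small amount from $r_j$ to $r_l$ would lower the sum of squares. So some tight set contains $j$ but not $l$. The intersection of these sets over $l\neq j$ is $\{j\}$, which is therefore tight. This gives $r_j=g(\{j\})\leq\mu/2$, a contradiction.
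\end{IEEEproof}

\subsection{Setting Aside the Excess of One User}

Number the users so that $a\triangleq h(\{1\})=\max_jh(\{j\})$. We take
\begin{equation}
k=1,\qquad\lambda=\max\{0,2a-1\},\qquad\mu=1-\lambda.\label{eq:lambda}
\end{equation}
By supermodularity, $h(\cS)+a\leq h(\cS\cup\{1\})$ whenever $1\notin\cS$. Hence
\begin{equation}
h(\cS)\leq1-a\quad\text{for all }\cS\subsetneq\cL\setminus\{1\}.\label{eq:others}
\end{equation}
If $a=1$, then $\lambda=1$, and~\eqref{eq:others} gives $\mathsf{C2}$ for any $\Pi$. A uniform pair from $\{1,2,3\}$ satisfies $\mathsf{C1}$. So assume $a<1$, i.e., $\mu>0$.

Define the supermodular function
\begin{equation*}
g(\cS)\triangleq h(\cS)-\lambda\,\ind{1\in\cS}.
\end{equation*}
We make two observations:
\begin{itemize}
\item[{[}$\mathsf{O1}${]}] $0\leq g(\{j\})\leq\mu/2$ for all $j$. If $a\leq\frac12$, this is immediate, as $\mu=1$. If $a>\frac12$, then $\mu/2=1-a=g(\{1\})$, and~\eqref{eq:others} applies to every other singleton because $L\geq3$.
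\item[{[}$\mathsf{O2}${]}] $g(\cS)\leq\mu$ for every strict subset $\cS\neq\cL\setminus\{1\}$. If $1\in\cS$, use $h(\cS)\leq1$. Otherwise, use~\eqref{eq:others} and $1-a\leq\mu$.
\end{itemize}

\subsection{Choosing the Pair}

For each $c\in\{1,2,3\}$, we construct a vector $r^{(c)}$ on $\cL\setminus\{c\}$, with entries in $[0,\mu/2]$ and sum $\mu$, such that
\begin{equation}
r^{(c)}(\cS)\geq g(\cS)\quad\text{if }c\notin\cS\text{ and }\cS\neq\cL\setminus\{1\}.\label{eq:star}
\end{equation}

For $c=2,3$, this follows from Lemma~\ref{lem:balanced}(ii), $\mathsf{O1}$, and $\mathsf{O2}$. The same argument works for $c=1$ if $\lambda=0$, since then $g(\cL\setminus\{1\})\leq1=\mu$.

For $c=1$ and $\lambda>0$, inequality~\eqref{eq:others} says that $g\leq\mu/2$ on all sets that appear in~\eqref{eq:star}. Set $r^{(1)}_2=\mu/2$, which handles the sets containing user $2$. Obtain the other entries from Lemma~\ref{lem:balanced}(i), applied to $\cL\setminus\{1,2\}$ with sum $\mu/2$.

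Now pick a \emph{center} $c$ uniformly from $\{1,2,3\}$, pick a partner $j\neq c$ with probability $r^{(c)}_j/\mu$, and let $\Pi=\{c,j\}$. Any user is the center with probability at most $\frac13$. Given that it is not the center, it is the partner with probability at most $\frac12$. So it lies in $\Pi$ with probability at most $\frac13+\frac23\cdot\frac12=\frac23$, which is $\mathsf{C1}$.

Every pair meets $\cL\setminus\{1\}$, so the right side of $\mathsf{C2}$ equals $1$ for this set. For any other non-empty strict subset $\cS$,
\begin{equation*}
\mu\Pr\{\Pi\cap\cS\neq\varnothing\mid c\}=
\begin{cases}\mu,&c\in\cS,\\ r^{(c)}(\cS),&c\notin\cS.\end{cases}
\end{equation*}
Both values are at least $g(\cS)$, by $\mathsf{O2}$ and~\eqref{eq:star}. Averaging over $c$ gives $\mathsf{C2}$. $\hfill\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Necessary Conditions}

The following cut-set bounds are standard.

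\begin{lemma}\label{lem:converse}
If $\kappa$ is achievable, then $\kappa\geq\kd$, and $h(\cS)\leq\kappa\,C(|\cS|P_\cS)$ for all non-empty strict subsets $\cS$. If $\kappa$ is achievable by restricted codes, then also $h(\cS)\leq\kappa\,C(\beta P_\cS)$.
\end{lemma}

\begin{IEEEproof}
Take codes with $m\to\infty$ and $P_\text{e}\to0$. The noise $N_i[t]$ at time $t$ is independent of the sources, the past, and $X_0[t]$. So Fano's inequality and the chain rule give
\begin{align*}
mH_i-o(m)&\leq I(\mbf{W}_\cL;\mbf{Y}_i|\mbf{W}_i)\\
&\leq\sum_{t=1}^nI(X_0[t];Y_i[t])\leq nC(Q_i).
\end{align*}

Next, fix $\cS$. Let $G$ consist of $\mbf{W}_{\cL\setminus\cS}$ and all downlink noises. Then $G$ and $\mbf{Y}_0$ determine the estimates of every user outside $\cS$. Also, $G$ and $Y_0[1],\dotsc,Y_0[t-1]$ determine $X_j[t]$ for $j\notin\cS$. With $A_t\triangleq\sum_{j\in\cS}X_j[t]$, we obtain
\begin{align*}
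mh(\cS)-o(m)&\leq I(\mbf{W}_\cS;\mbf{Y}_0|G)\leq\sum_{t=1}^nI(A_t;A_t+N_0[t])\\
&\leq nC\Big(\frac1n\sum_{t=1}^n\Var A_t\Big).
\end{align*}
In general, $\Var A_t\leq|\cS|\sum_{j\in\cS}\Var X_j[t]$.

For restricted codes, we use the fact that $\mbf{W}_j$ and $\mbf{W}_l$ have the same maximal correlation as $W_j$ and $W_l$~\cite{witsenhausen}. The covariance of $X_j[t]$ and $X_l[t]$ is then at most $\frac12\rho_{jl}(\Var X_j[t]+\Var X_l[t])$. Hence $\Var A_t\leq\beta\sum_{j\in\cS}\Var X_j[t]$.
\end{IEEEproof}

\subsection{Sufficient Conditions}

\subsubsection{One Round}
A \emph{round} consists of $n$ uplink uses followed by $n$ downlink uses. The next lemma combines random hashing of correlated sources, as in network coding~\cite{ho}, with Tuncel's downlink decoder~\cite{tuncel}. Related arguments appear in~\cite{timo,nam}. We allow general transmitters and side information, because the case $L=3$ needs them.

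\begin{lemma}\label{lem:round}
Let $(V_j)_{j\in\cJ}$ and $(Z_i)_{i\in\cL}$ be jointly distributed on finite alphabets, and drawn $m$ times independently. Transmitter $j$ observes $\mbf{V}_j$, and user $i$ observes $\mbf{Z}_i$. Let $f$ be a realizable profile on $\cJ$. Suppose that, for all $i\in\cL$ and $\cS\subseteq\cJ$,
\begin{align}
D_i(\cS)\triangleq H(V_\cS|V_{\cJ\setminus\cS},Z_i)&\leq\kappa_0f(\cS),\label{eq:up}\\
D_i(\cJ)&\leq\kappa_0C(Q_i).\label{eq:down}
\end{align}
Then, for any $\kappa>\kappa_0$, any $\epsilon>0$, and all large $m$, there is a round with $n=\lceil\kappa m\rceil$ after which all users recover $\mbf{V}_\cJ$ with probability at least $1-\epsilon$. Transmitter $j$ sends a codeword from Definition~\ref{def:profile} determined by $\mbf{V}_j$, and the relay uses energy at most $n$.
\end{lemma}

\begin{IEEEproof}
Put $\theta_i\triangleq C((1-\delta)Q_i)-\delta$. Choose $0<\delta<\min\{1,\epsilon/2\}$ so small that $D_i(\cJ)+\delta<\kappa\theta_i$ for all $i$, and
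\begin{equation*}
D_i(\cS)+\delta<\kappa(f(\cS)-\delta)\quad\text{whenever }D_i(\cS)>0.
\end{equation*}
Take the uplink code of Definition~\ref{def:profile} for this $\delta$.

[Encoding:] Assign to each $j$ and each sequence $\mbf{v}_j$ an independent uniform message $\phi_j(\mbf{v}_j)\in\mathcal{M}_j$. Write $\tau(\mbf{v})\triangleq T((\phi_j(\mbf{v}_j))_{j\in\cJ})$. Assign to each value $\tau$ of $T$ an independent word $\mbf{x}_0(\tau)$ with independent $\mathcal{N}(0,1-\delta)$ entries. Transmitter $j$ sends the codeword of $\phi_j(\mbf{V}_j)$. The relay forms an estimate $\hat\tau$ of $\tau(\mbf{V})$. It sends $\mbf{x}_0(\hat\tau)$ if this word has energy at most $n$, and zero otherwise.

[Decoding:] Given $\mbf{z}_i$, user $i$ calls $\mbf{v}$ a \emph{candidate} if $p(\mbf{v},\mbf{z}_i)>0$ and
\begin{equation*}
p(\mbf{v}_\cS|\mbf{v}_{\cJ\setminus\cS},\mbf{z}_i)\geq2^{-m(D_i(\cS)+\delta)}\quad\text{for all }\cS\subseteq\cJ.
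\end{equation*}
A candidate \emph{passes} if $q_i(\mbf{y}_i|\mbf{x}_0(\tau(\mbf{v})))\geq2^{n\theta_i}q_i(\mbf{y}_i)$. Here $q_i(\mbf{y}|\mbf{x})$ is the density of downlink $i$, and $q_i(\mbf{y})$ is its average over a random word. The user outputs the passing candidate if there is exactly one.

[Error probability:] We average over the random assignments. The transmitted messages are independent and uniform. By $\mathsf{U1}$, the relay therefore sends $\mbf{x}_0(\tau(\mbf{V}))$ except with probability at most $\delta+o(1)$. At this cost, we may analyze the system in which it always sends that word. There, the true tuple is a passing candidate with probability tending to one, by the law of large numbers.

At most $2^{m(D_i(\cS)+\delta)}$ candidates differ from the true tuple exactly on a given non-empty set $\cS$, and there are none if $D_i(\cS)=0$. For such a candidate, the messages indexed by $\cS$ are uniform and independent of each other and of the true messages. By $\mathsf{U2}$, the probability that some wrong candidate has the true value of $\tau$ is at most
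\begin{equation*}
\sum_{\cS:\,D_i(\cS)>0}2^{m(D_i(\cS)+\delta)-n(f(\cS)-\delta)}\to0.
\end{equation*}

If a candidate has a different value of $\tau$, its relay word is independent of $\mbf{Y}_i$. By Markov's inequality, it passes with probability at most $2^{-n\theta_i}$. There are at most $2^{m(D_i(\cJ)+\delta)}$ candidates, so the probability that any such candidate passes also tends to zero.

The average error probability is thus at most $\delta+o(1)<\epsilon$, and some fixed choice of the assignments does as well.
\end{IEEEproof}

\subsubsection{Achievable Rates}

\begin{lemma}\label{lem:achieve}
Let $f$ be a profile on $\cL$ that is realizable with powers at most $(P_j)$. If $\kappa_0\geq\kd$ and $h(\cS)\leq\kappa_0f(\cS)$ for all strict subsets $\cS\subset\cL$, then $\kr\leq\kappa_0$.
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:round} with $V_j=W_j$ and $Z_i=W_i$. Then $D_i(\cS)=h(\cS\setminus\{i\})$. So~\eqref{eq:up} holds because $f$ is non-decreasing, and~\eqref{eq:down} holds because $\kappa_0\geq\kd$.

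Send $B$ source blocks in $B+1$ slots of length $n$, running the downlink of each round together with the uplink of the next. The error probability is at most $B\epsilon$, and the rate tends to $\kappa(B+1)/B$ as $m\to\infty$. Since $\epsilon$ is arbitrary for each $B$, we may let $B\to\infty$ and $\kappa\to\kappa_0$.
\end{IEEEproof}

It remains to prove the upper bound in~\eqref{eq:main}. For the rest of this section, $\kappa_0$ denotes that bound, so that
\begin{equation}
\kappa_0\geq\kd\quad\text{and}\quad\kappa_0C(P)\geq H_{\max}.\label{eq:k0}
\end{equation}
We take $k=1$, $\lambda$, and $\Pi$ from Section~\ref{sec:schedule}, where $a=h(\{1\})/H_{\max}$.

\subsection{For $L\geq4$, or $\lambda=0$:}

For a fraction $1-\lambda$ of the time, use Mode A, with the pairs time-shared according to the distribution of $\Pi$. For the remaining fraction $\lambda$, use Mode B. In this part, user $1$ always transmits with power $P$, and the other users take equal turns as its partner with power $3P$.

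By $\mathsf{C1}$, Mode A costs each user at most $(1-\lambda)\cdot\frac23\cdot\frac32P=(1-\lambda)P$. Mode B costs user $1$ the power $\lambda P$, and each other user $3\lambda P/(L-1)\leq\lambda P$. So every user has power at most $P$.

If $1\in\cS$ or $\cS=\cL\setminus\{1\}$, then $\cS$ meets every pair used in Mode B. Hence the profile $f(\cS)$ is at least $C(P)$ times the right side of $\mathsf{C2}$. With~\eqref{eq:k0}, this gives $\kappa_0f(\cS)\geq h(\cS)$ for all strict subsets $\cS$. Lemma~\ref{lem:achieve} yields $\kr\leq\kappa_0$.

\subsection{For $L=3$ and $\lambda>0$:}

Two partners who take turns cannot supply the power $3P$. They can do so coherently, provided that they know the same data. We let them learn each other's sources two blocks ahead, in the manner of Cover and Leung~\cite{coverleung}. User $1$ decodes backwards~\cite{willems}.

\subsubsection{The round}
Let $(W_2',W_3')$ be a copy of $(W_2,W_3)$ that is independent of $(W_1,W_2,W_3)$. It stands for a later block. Take $\cJ=\{1,2,3,4\}$ and
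\begin{align*}
V_1&=W_1,&V_4&=(W_2,W_3),\\
V_2&=(W_2,W_3,W_2'),&V_3&=(W_2,W_3,W_3').
\end{align*}
The side information is $Z_1=(W_1,W_2',W_3')$, $Z_2=V_2$, and $Z_3=V_3$.

For a fraction $1-\lambda$ of the time, use Mode A, shared equally among the three pairs in $\{1,2,3\}$. For the fraction $\lambda$, use Mode B, with transmitter $1$ at power $P$ and transmitter $4$ at power $3P$. Users $2$ and $3$ act as transmitter $4$ by each sending its codeword multiplied by $\frac12$. User $1$ then has power at most $P$. Each of the others has power at most $(1-\lambda)P+\frac34\lambda P\leq P$.

By~\eqref{eq:lambda}, $\lambda=2a-1$. The profile therefore satisfies
\begin{align}
f(\{1\})&=\left(\lambda+\tfrac23(1-\lambda)\right)C(P)\geq aC(P),\label{eq:f1}\\
f(\{3\})&=\tfrac23(1-\lambda)C(P)\geq(1-a)C(P),\label{eq:f3}\\
f(\{1,3\})&=f(\{2,3,4\})=C(P).\label{eq:f13}
\end{align}

We check~\eqref{eq:up} and~\eqref{eq:down}. User $1$ lacks only $(W_2,W_3)$, which is contained in each of $V_2$, $V_3$, and $V_4$. So $D_1(\cS)=H_1$ if $\cS\supseteq\{2,3,4\}$, and $D_1(\cS)=0$ otherwise. Both conditions follow from~\eqref{eq:k0} and~\eqref{eq:f13}.

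User $2$ lacks $W_1$ and $W_3'$, and
\begin{align*}
D_2(\cS)&=\ind{1\in\cS}\,H(W_1|W_2,W_3)\\
&\quad+\ind{3\in\cS}\,H(W_3|W_2).
\end{align*}
By the chain rule, these two entropies sum to $H_2$, which gives~\eqref{eq:down}. The first equals $aH_{\max}$, so the second is at most $(1-a)H_{\max}$. Now~\eqref{eq:up} follows from~\eqref{eq:k0}--\eqref{eq:f13}. User $3$ is symmetric to user $2$. Hence Lemma~\ref{lem:round} applies for every $\kappa>\kappa_0$.

\subsubsection{Chaining the rounds}
Take $B+2$ source blocks of length $m$. First deliver blocks $1$, $2$, $B+1$, and $B+2$ to all users, with point-to-point codes through the relay. This takes at most $Km$ channel uses, where $K$ does not depend on $B$, and it fails with vanishing probability.

Then run rounds $b=1,\dotsc,B$. Round $b$ takes $W$ from block $b$ and $W'$ from block $b+2$. Its uplink occupies slot $b$, and its downlink occupies slot $b+1$.

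Users $2$ and $3$ decode forwards. At the end of slot $b+1$, both know $\mbf{W}_1$ of block $b$ and $(\mbf{W}_2,\mbf{W}_3)$ of block $b+2$. The latter is what they need to transmit in slot $b+2$ and to decode round $b+2$.

User $1$ needs only its own source to transmit. After the last slot, it decodes the rounds in the order $b=B,\dotsc,1$. When it reaches round $b$, it already knows block $b+2$, and hence $\mbf{Z}_1$.

Consider the system in which every encoder and decoder is given the true values of the previously decoded blocks. Each of its rounds fails with probability at most $\epsilon$. If neither a round nor the initial delivery fails, then the actual system behaves identically. This follows by forward induction for users $2$ and $3$, and then by backward induction for user $1$. So $P_\text{e}\leq B\epsilon+o(1)$. The energy constraints hold in any case, since only codewords are sent.

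As $m\to\infty$, the rate is at most $((B+1)\kappa+K)/(B+2)+o(1)$. Since $\epsilon$ is arbitrary for each $B$, we obtain $\kappa^*\leq\kappa_0$. Together with Lemma~\ref{lem:converse}, this proves Theorem~\ref{thm:main}. $\hfill\blacksquare$

\subsection{Proof of Corollary~\ref{cor:region}}

Necessity follows from the downlink argument of Lemma~\ref{lem:converse}, with messages in place of sources. For sufficiency, it is enough to treat rational tuples $R_j=s_j/d$, not all zero, that satisfy the inequalities strictly. Let the $W_j$ be independent, with $W_j$ consisting of $s_j$ fair bits. Theorem~\ref{thm:main} gives $\kappa^*<d$, so the tuple is achievable.

Feedback was used only for $L=3$ and $\lambda>0$. In that case, independence and~\eqref{eq:others} give
\begin{equation*}
h(\{2,3\})\leq2(1-a)H_{\max}=(1-\lambda)H_{\max}.
\end{equation*}
So Mode A alone serves the set $\{2,3\}$. Replace Mode B by a point-to-point code for user $1$, which has profile $C(P)\ind{1\in\cS}$. All other strict subsets are still served, by $\mathsf{C2}$. Lemma~\ref{lem:achieve} then gives a restricted code. $\hfill\blacksquare$

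\section{Proof of Theorem~\ref{thm:general}}

The lower bounds are contained in Lemma~\ref{lem:converse}. For the upper bound, we time-share Mode C. If a random power vector $p$ takes finitely many values, then by Lemma~\ref{lem:lattice} the profile
\begin{equation*}
f_p(\cS)\triangleq\E\max_{j\in\cS}\tfrac12\log^+p_j
\end{equation*}
is realizable with powers $(\E p_j)$.

\subsection{From Rates to Random Powers}

\begin{lemma}\label{lem:powers}
Let $\cE$ be a finite set, let $b_j>0$ for $j\in\cE$, and let $r\geq0$ satisfy $r(\cS)\leq C(b(\cS))$ for all $\cS\subseteq\cE$. Then there is a finitely valued random vector $p$ with $\E p_j\leq eb_j$ for all $j$, and $f_p(\cS)\geq r(\cS)$ for all $\cS\subseteq\cE$.
\end{lemma}

\begin{IEEEproof}
The constraints on $r$ define a polymatroid, namely the Gaussian multiple-access capacity region. Each of its points is dominated by a convex combination of its corner points, one for each ordering of $\cE$~\cite{edmonds}. Both $\E p$ and $f_p$ are linear in the distribution of $p$, so it suffices to treat one corner point.

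Following its ordering, cut $[1,1+b(\cE))$ into consecutive half-open intervals $I_j$ of lengths $b_j$. The corner point is
\begin{equation}
r_j=\frac{\log e}{2}\int_{I_j}\frac{dx}{x}.\label{eq:corner}
\end{equation}
Let $\Theta$ be uniform on $[0,1)$, and place points at $x_\nu=e^{\nu+\Theta}$ for $\nu=0,1,2,\dotsc$. For every measurable $\psi\geq0$, a change of variables gives
\begin{equation}
\E\sum_{\nu\geq0}\psi(x_\nu)=\int_1^\infty\psi(x)\frac{dx}{x}.\label{eq:grid}
\end{equation}
Define
\begin{equation*}
p_j\triangleq\sum_{\nu:\,x_\nu\in I_j}e^{\nu+1}.
\end{equation*}
This vector takes finitely many values. Since $e^{\nu+1}\leq ex_\nu$, equation~\eqref{eq:grid} gives $\E p_j\leq eb_j$.

Let $M$ be the number of points in $\bigcup_{j\in\cS}I_j$. If $M\geq1$, one of them has index $\nu\geq M-1$, so some $j\in\cS$ has $p_j\geq e^M$. Hence $f_p(\cS)\geq\frac{\log e}{2}\E M$. By~\eqref{eq:corner} and~\eqref{eq:grid}, the right side equals $r(\cS)$.
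\end{IEEEproof}

\subsection{Omitting the Sum-Rate Constraint}

Let $\kappa_0=\Phi(1/(2e))$ and $b_j=P_j/(2e)$. Then $\kappa_0\geq\kd$, and
\begin{equation}
h(\cS)/\kappa_0\leq C(b(\cS))\quad\text{for all strict subsets }\cS\subset\cL.\label{eq:margin}
\end{equation}

Fix a center $c\in\cL$. On the subsets of $\cL\setminus\{c\}$, the left side of~\eqref{eq:margin} is supermodular, the right side is submodular, and both vanish at $\varnothing$. By the discrete separation theorem~\cite{frank}, an additive set function lies between any two such functions. (This matching of Slepian--Wolf constraints to a polymatroid goes back to Han~\cite{han}.) So there is a vector $r$ with
\begin{equation*}
h(\cS)/\kappa_0\leq r(\cS)\leq C(b(\cS))\quad\text{for all }\cS\subseteq\cL\setminus\{c\}.
\end{equation*}
In particular, $r\geq0$. Lemma~\ref{lem:powers} gives random powers for the users $j\neq c$, with means at most $eb_j$, such that $f_p(\cS)\geq h(\cS)/\kappa_0$ whenever $c\notin\cS$.

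For the center, apply Lemma~\ref{lem:powers} to the one-element set $\{c\}$, with $b(\cL)$ in place of $b_c$ and with rate $C(b(\cL))$. This gives a power $p_c$ of mean at most $e\,b(\cL)$, which we draw independently of the others. For every strict subset $\cS$ containing $c$, inequality~\eqref{eq:margin} gives
\begin{equation*}
f_p(\cS)\geq f_p(\{c\})\geq C(b(\cL))\geq h(\cS)/\kappa_0.
\end{equation*}
Thus $\kappa_0f_p\geq h$ on all strict subsets, whichever center is used.

Finally, choose the center at random, with $\Pr\{c=j\}=b_j/b(\cL)$. The inequality $\kappa_0f_p\geq h$ is preserved, and
\begin{equation*}
\E p_j\leq\frac{b_j}{b(\cL)}\,e\,b(\cL)+eb_j=P_j.
\end{equation*}
Lemma~\ref{lem:achieve} gives $\kr\leq\kappa_0$. Under the last hypothesis of Theorem~\ref{thm:general}, $\kappa_0=\kd$, so the bounds meet. $\hfill\blacksquare$

\end{document}
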